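# Reading the Loop Test: A Short Proof of Zoomer's Node Expansion Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Orseau, Lelis and Lattimore [2019], for the same algorithm and with the same constants. The setting is a finitely branching search tree that contains a goal and whose costs are positive and nondecreasing along branches. The theorem says that Zoomer finds an optimal goal using at most a logarithmic factor more expansions than there are nodes within the optimal cost. Earlier proofs for real-valued costs attach a critical cost to each expansion budget and treat sufficient and insufficient budgets separately. We replace both analyses by one inequality between the variables of the algorithm. The same counting gives their guarantee for ZigZagZoomer after an off-by-one correction, and we show that the uncorrected bound can fail.

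## 1 Introduction

IDA\* [Korf, 1985] searches a tree in memory linear in the depth, at the price of repeated work. If $N_*$ nodes cost no more than an optimal goal, it can make on the order of $N_*^2$ expansions. Zoomer [Orseau et al., 2019] limits the repetition by combining a doubling expansion budget with exponential search [Bentley and Yao, 1976] on the cost threshold. For positive, nondecreasing costs it makes at most $\max\{1,4\omega_1\}N_*$ expansions. Here $\omega_1$ is logarithmic in the ratios of the optimal cost to the root cost and to the smallest relevant gap between costs.

The original proof introduces a critical cost for each budget, namely the least cost at which the number of nodes exceeds that budget. It then shows that an iteration with too small a budget converges to the critical cost and stops. A second argument shows that the first iteration with enough budget places a threshold between the optimal cost and the critical cost. Doublings and bisections are counted in each of the two cases. The subsuming paper [Helmert et al., 2019] keeps this plan for a close variant of Zoomer: its Theorem 3 rests on its Propositions 1 and 2, one for each case. Sturtevant and Helmert [2020] give a tutorial on the resulting tree search algorithm.

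Our proof never locates the thresholds at which a search would succeed. It uses only the meaning of the test in Zoomer's inner loop. If the test says *continue*, the search interval contains two distinct node costs, so it cannot have been halved many times. If the test says *stop*, the budget is below $N_*$, so it cannot have been doubled many times. The run is therefore short, and the only way it can end is by returning an optimal goal.

The second observation is due to Sturtevant and Helmert [2019], who use it in an asymptotic analysis of a different algorithm with integer costs. Integrality bounds the number of bisections in their setting. Our contribution is to obtain both observations from one inequality that holds for real costs, and so to recover Zoomer's exact bound without critical costs or a case split on the budget.

## 2 Notation and Background

The search space is a rooted, finitely branching tree, possibly infinite. Each node $x$ has a cost $f(x)>0$, and no child is cheaper than its parent. We call a value taken by $f$ a *level*. The root has cost $\theta_0$ and a cheapest goal has cost $\theta^*$. Write $N(\theta)$ for the number of nodes of cost at most $\theta$, and set $N_*:=N(\theta^*)$. We assume that $N_*$ is finite, as otherwise there is no bound to prove. Let

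$$\delta_{\min}:=\min\{c'-c \;:\; c<c' \text{ are levels and } c\le\theta^*\},$$

with $\min\emptyset=\infty$. Orseau et al. take $c'$ to be the least cost on the fringe of $\{f\le c\}$. This gives the same number, because every node of cost above $c$ lies on that fringe or descends from it.

**Iterative deepening.** The subroutine $\mathrm{DFS}(\theta,B)$ is depth-first branch and bound from the root, with expansion budget $B$. Its cost bound starts at $\theta$. On reaching a node $x$, it applies the first rule that fits:

1. If $f(x)$ exceeds the bound, *prune* $x$.
2. If $x$ is a goal, *record* it and set the bound to $f(x)$.
3. If $B$ nodes have been expanded already, *abort* the whole call.
4. Otherwise *expand* $x$ and visit its children in turn.

Unless it aborts, the call returns a cheapest recorded goal, or `none` if nothing was recorded. It also reports $\theta^+$, the least cost of a pruned node, and $\theta^-$, the greatest cost of a node that was reached and not pruned. It makes at most $\min\{B,N(\theta)\}$ expansions. The following properties are standard, and we prove them for completeness.

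**Lemma 1.** *Consider a call $\mathrm{DFS}(\theta,B)$.*

- *(a) If it returns a goal, that goal is optimal.*
- *(b) If it returns `none`, then it made exactly $N(\theta)$ expansions, $\theta<\theta^*$, and $\theta^+$ is the least level above $\theta$.*
- *(c) If it aborts, then $\theta^-$ is a level, $\theta^-\le\theta$, and $N(\theta^-)>B$.*

*Proof.* Without an abort, every unexpanded node has an ancestor, possibly itself, that was pruned or recorded. In case (a), all pruned and recorded nodes cost at least as much as the returned goal. So does every goal, since goals are never expanded. In case (b), the bound stays at $\theta$, so every node either is an expanded non-goal of cost at most $\theta$ or costs at least $\theta^+>\theta$. In case (c), $\theta^-$ is the greatest cost in a set of unpruned nodes that includes the $B$ expanded nodes and the node that caused the abort. ∎

## 3 Zoomer

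Algorithm 1 is Zoomer, with the variables `lower`, `up_min` and `upper` shortened to $\ell$, $m$ and $u$.

**Algorithm 1** (Zoomer). As soon as a call to DFS returns a goal, the algorithm returns that goal.

```
call DFS(θ₀, ∞), and let N₀ be its number of expansions
ℓ := θ₀;  m := θ⁺
for B := 2N₀, 4N₀, 8N₀, ...:         # one iteration per budget
    u := ∞
    while u ≠ m:                      # the loop test
        if u = ∞:  t := 2ℓ            # doubling
        else:      t := (ℓ + u)/2     # bisection
        θ := max(t, m)
        call DFS(θ, B)
        if it aborted:        u := θ⁻
        if it returned none:  ℓ := θ;  m := θ⁺
```

**Theorem 2** (Orseau et al., 2019, Theorem 1). *In the setting of Section 2, Zoomer returns an optimal goal after at most $\max\{1,4\omega_1\}N_*$ expansions, where $\omega_1:=a+b$ and*

$$a:=\lceil\log_2(\theta^*/\theta_0)\rceil,\qquad b:=\lceil\log_2(\theta^*/\delta_{\min})\rceil .$$

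*Proof.* If $\theta^*=\theta_0$, the first call returns an optimal goal within $N_*$ expansions. Otherwise $\theta_0+\delta_{\min}\le\theta^*$, so $a,b\ge1$, and the first call returns `none` with $1\le N_0\le N_*$.

**The loop test.** Whenever the test is evaluated, $\ell$ and $m$ come from one call that returned `none` after at most $B$ expansions. By Lemma 1(b), $m$ is the least level above $\ell$, and $\theta^*$ is a level above $\ell$. If $u$ is finite, it too is a level above $\ell$, because $N(\ell)\le B<N(u)$ by Lemma 1(b,c). Hence

$$\ell<m\le\min\{u,\theta^*\}. \tag{1}$$

Each outcome of the test now gives a bound:

$$u\ne m\quad\Longrightarrow\quad u-\ell>u-m\ge\delta_{\min}, \tag{2}$$

$$u=m\quad\Longrightarrow\quad B<N(u)\le N_*. \tag{3}$$

**Calls per iteration.** A call that is not the last of its iteration either raises $\ell$ to at least $t$ or lowers $u$ to at most $t$. Indeed, `none` sets $\ell=\max\{t,m\}$, while an abort after which the loop continues leaves $m<u\le\max\{t,m\}$.

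So the $i$th doubling call of an iteration starts with

$$2^{i-1}\theta_0\le\ell<\theta^*,$$

which forces $i\le a$. The first bisection call starts with $u\le2\ell$, and thus with $u-\ell<\theta^*$. Using (2), the $j$th bisection call starts with

$$\delta_{\min}<u-\ell<\theta^*/2^{j-1},$$

which forces $j\le b$. Every iteration therefore makes at most $\omega_1$ calls.

**Total.** No iteration has a budget above $2N_*$: the first budget is $2N_0$, and by (3) a budget is doubled only if it is below $N_*$. So the algorithm halts. It can do so only by returning a goal, which is optimal by Lemma 1(a). The numbers $N_0,2N_0,4N_0,\dots$ up to the last budget sum to less than $4N_*$, and each is spent at most $\omega_1$ times. ∎

**Remark 3.** When $\theta^*>\theta_0$, the proof gives a little more. Since $\ell$ is never reset, at most $a-1$ doubling calls return `none` in the entire run, and each makes at most $N_*$ expansions. Apart from these, an iteration makes at most $b+1$ calls. The total is thus at most $(a+4b+3)N_*$, which never exceeds $4\omega_1N_*$.

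## 4 ZigZagZoomer

The count above also applies to the second algorithm of Orseau et al., ZigZagZoomer (Z3). We consider its simple version, the one they analyze. This section is not needed for Theorem 2.

After the same initial call, Z3 interleaves independent searches $k=0,1,2,\dots$. Search $k$ has budget $2^kN_0$ and its own variables, initially $\ell=\theta_0$ and $u=\infty$. On its turn, it computes $t$ as in Algorithm 1 and calls DFS with threshold $t$. It sets $u:=t$ after an abort and $\ell:=t$ after `none`, and a returned goal ends the run. Step $j=1,2,\dots$ is the turn of search $v(j)$, where $2^{v(j)}$ is the largest power of two dividing $j$. This schedule was inspired by Luby et al. [1993].

Let $\delta^*$ be the distance from $\theta^*$ to the next level, or $\infty$ if there is none. Write $\lceil x\rceil^+:=\max\{0,\lceil x\rceil\}$, and set

$$K:=\lceil\log_2(N_*/N_0)\rceil,\qquad n:=a+\lceil\log_2(\theta^*/\delta^*)\rceil^+ .$$

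**Theorem 4.** *In the setting of Section 2, if $\theta^*>\theta_0$, then Z3 returns an optimal goal after at most $N_0+2(3+K+\log_2 n)\,nN_*$ expansions.*

*Proof.* Consider search $K$ on its own. By Lemma 1, we always have $\ell<\theta^*$, and a finite $u$ satisfies $N(u)>2^KN_0\ge N_*$, so $u\ge\theta^*+\delta^*$. Thus $u-\ell>\delta^*$ before every call. With this in place of (2), the count in the proof of Theorem 2 shows that search $K$ returns a goal within $n$ calls.

Its $n$th turn is step $J:=(2n-1)2^K$, so Z3 returns an optimal goal by that step. Since $2^v=1+\sum_{k=1}^{v}2^{k-1}$,

$$\sum_{j=1}^J2^{v(j)}=J+\sum_{k=1}^{\lfloor\log_2J\rfloor}2^{k-1}\left\lfloor \frac J{2^k}\right\rfloor\le\frac J2\,(2+\log_2J)\le n2^K(3+K+\log_2n).$$

Multiply by $N_0$, use $2^KN_0<2N_*$, and add the initial call. ∎

**Remark 5.** Orseau et al. state the bound $N_0+2(4+K+\log_2\omega_2)\,\omega_2N_*$, where $\omega_2:=a+\lceil\log_2(\theta^*/(2\delta^*))\rceil^+$. It has the same order as Theorem 4, since $\omega_2\le n\le\omega_2+1$. However, $\omega_2$ can miss the final, successful call, and the stated bound can then fail.

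For an example, take a non-goal root of cost 1 with two branches. The first is an infinite chain of non-goals of cost 2. The second is a chain of 512 non-goals followed by a goal, all of cost $1+2^{-2000}$. Then $N_0=1$, $N_*=514$, $K=10$ and $\omega_2=1$, so the stated bound is $14393$.

Before step 3072, searches 10 and 11 each make one call, which has threshold 2 and aborts on the infinite chain. Each search $k\le9$ makes $1536/2^k$ calls, the $i$th with threshold $1+2^{1-i}>\theta^*$. All of these abort after $2^k$ expansions, because reaching the goal takes at least 513. Z3 therefore makes at least $10\cdot1536=15360$ expansions.

## 5 Conclusion

Zoomer's guarantee follows from the inequality $\ell<m\le\min\{u,\theta^*\}$. One outcome of the loop test bounds the number of bisections, and the other bounds the budget. The proof has no critical costs, no window of successful thresholds and no separate treatment of the final iteration. It also accounts for the step that raises the threshold from $t$ to $m$, which the original proof leaves implicit.
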